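\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xn}{X^{\natural}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Rank-Aware Algorithm Unrolling for Massive Access:\\ The Exact Range of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grant-free massive access requires a multi-antenna base station to detect the active devices and estimate their channels, that is, to recover a row-sparse matrix. Shi, Choi, Shi and Zhou proved that the unrolled network LISTA-GSCP does so at a linear rate when the number $s$ of nonzero rows satisfies $(2s-1)\tilde\mu<1$, where $\tilde\mu$ is the generalized coherence of the preamble matrix. This condition confines $s$ to the order of the square root of the preamble length and gains nothing from the antennas. We determine the exact range of linear convergence of the same network, apart from a few boundary cases. If the preamble matrix has Kruskal rank $\kappa$ and the channel directions have rank defect at most $d$, then suitable parameters exist if and only if $s+d+1\le\kappa$. Beyond this range no estimator succeeds. No lower bound on the channel gains is needed, and for fixed $d$ the required depth and the noise amplification are polynomial in the dimension and the conditioning. In particular, with generic preambles of length $L$ and enough antennas, the network serves $L-1$ active devices. We also show that ALISTA-GS, with its original weight matrix, tolerates asymptotically twice the previously guaranteed sparsity under Rayleigh fading with many antennas.
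\end{abstract}

\section{Introduction}

In grant-free random access, a small and unknown subset of many devices transmits non-orthogonal preambles to a base station (BS). The BS must perform joint activity detection and channel estimation (JADCE). Since all its antennas observe the same active set, JADCE is a multiple measurement vector (MMV) problem.

Algorithm unrolling \cite{gregor} turns the iterations of a sparse solver into layers with trainable parameters. Linear convergence of the unrolled iterative shrinkage thresholding algorithm was established in \cite{chen,alista}. Shi \emph{et al.} \cite{shi} extended this theory to JADCE through the networks LISTA-GSCP and ALISTA-GS. The authors of \cite{fu,hauffen} treated block-sparse models. Zou \emph{et al.} \cite{zou} obtained a better asymptotic rate by adding momentum and a nonconvex proximal operator. All these guarantees rest on coherence conditions, and in the MMV setting the admissible sparsity is the same for one antenna as for many. Shrinkage with decreasing thresholds also converges linearly under restricted isometry conditions \cite{xiao,yang}, which require of order $s\log(n/s)$ measurements for sparsity $s$ in dimension $n$.

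The MMV problem itself does benefit from antennas. Let $\kappa$ be the Kruskal rank of the sensing matrix. All matrices with $s$ nonzero rows and rank $r$ are identifiable exactly when $2s-r+1\le\kappa$ \cite{huo,davies}. At full rank this limit is attained by MUSIC \cite{feng}, and otherwise by a search over subsets of size $s-r$ \cite{davies}. Further rank-aware methods use subspace augmentation \cite{lee,kim} or a nonconvex regularizer \cite{petrosyan}. In contrast, the mixed-norm minimization from which LISTA-GSCP is derived is \emph{rank blind} in the worst case \cite[Thm.~4]{davies}, although it gains from antennas on average \cite{eldar}. This raises the question of whether the unrolled network inherits the limitation.

Layer-dependent weights are known to help adaptive hard thresholding on clustered dictionaries \cite{xin}, and ReLU networks of unrestricted width can approximate sparse decoders \cite{bamberger}. These results do not answer the question. The only memory of LISTA-GSCP is its current estimate, its weights act only on the residual, and it has no weights across antennas.

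\subsection{Contributions}
\begin{itemize}
\item We prove that the unmodified LISTA-GSCP converges linearly, and stably under noise, up to the identifiability limit for every rank (Theorem~\ref{thm:main}). The guarantee is deterministic and uniform over activity patterns and channel gains. It replaces the coherence condition in the main theorem of \cite{shi} by a condition that is also necessary (Theorem~\ref{thm:nec}). To our knowledge, it is the first rank-aware convergence guarantee for an unrolled shrinkage network.
\item For bounded rank defect, the depth and the noise amplification are polynomial. With Gaussian preambles of length $L$ and enough antennas, the guaranteed number of active devices rises from $O(\sqrt L)$ to $L-1$, and polynomial depth suffices at every fixed load below one (Section~\ref{sec:random}).
\item For the weight matrix already used in \cite{shi}, we obtain the contraction factor $\tilde\mu(s+\Omega)$ in place of $\tilde\mu(2s-1)$, where $\Omega$ measures the overlap of the channel directions (Theorem~\ref{thm:alista}). Under Rayleigh fading with $M$ antennas, $\Omega\le s/\sqrt M+O(\sqrt s)$.
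\end{itemize}
Like the theorem they improve, these are results on the existence of good parameters. We make no claim about training.

\subsection{Organization and Notations}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:net} describes what the network can and cannot compute. Section~\ref{sec:conv} contains the convergence analysis. Section~\ref{sec:random} treats random channels and preambles, and Section~\ref{sec:concl} concludes.

\subsubsection*{Notations}
We write $[n]=\{1,\dots,n\}$. The $i$-th row of a matrix $X$, regarded as a vector, is $X_i$, and $\supp X$ indexes the nonzero rows. The $i$-th column of $S$ is $S[:,i]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We put $\|X\|_{2,\infty}=\max_i\|X_i\|$ and $\|X\|_{2\to1}=\max_{\|v\|=1}\sum_i|\langle X_i,v\rangle|$. The projection onto the centered ball of radius $\theta\ge0$ is $\Pi_\theta$, and $\eta_\theta(x)=x-\Pi_\theta(x)$ is the multidimensional shrinkage operator. Both act on matrices row by row.

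\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}
A BS with $M$ antennas serves $N$ devices whose preambles have length $L<N$. We use the real-valued model of \cite{shi} and omit the tildes:
\begin{equation}
Y=S\Xn+Z,\qquad S\in\R^{m\times n},\quad \Xn\in\R^{n\times M},\quad m=2L,\quad n=2N.
\end{equation}
Here $S$ is the real form of the preamble matrix and has unit columns. Each active device contributes two rows to $\Xn$, the real and imaginary parts of its channel. Theorems~\ref{thm:nec}--\ref{thm:alista} hold for any real $S$ with unit columns and $m<n$.

Let $\cI=\supp\Xn$. The \emph{channel directions} are $u_i=\Xn_i/\|\Xn_i\|$ for $i\in\cI$, and $U$ is the matrix with these rows. The Kruskal rank $\kappa$ is the largest integer such that any $\kappa$ columns of $S$ are linearly independent.

\subsection{Problem Formulation}
For $\beta>0$ and $\sigma\ge0$, the class $\cX(\beta,s,\sigma)$ of \cite{shi} consists of all pairs $(\Xn,Z)$ with $|\cI|\le s$, $\|\Xn\|_{2,\infty}\le\beta$ and $\|Z\|_F\le\sigma$. We grade it by rank defect.

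\begin{definition}\label{def:class}
Let $0\le d<s$ be an integer and $0<\delta\le1$. A pair in $\cX(\beta,s,\sigma)$ belongs to $\cX_{d,\delta}(\beta,s,\sigma)$ if some $\cB\subseteq\cI$ with $|\cI\setminus\cB|\le d$ satisfies
\begin{equation}
\Big\|\sum_{i\in\cB}t_iu_i\Big\|\ge\delta\|t\|\qquad\text{for all }t\in\R^{\cB}.
\end{equation}
\end{definition}

Only directions are constrained, so active rows may be arbitrarily weak. A matrix of rank at least $|\cI|-d$ satisfies the condition for some $\delta>0$. For $d=s-1$, a set $\cB$ with at most one element suffices, so $\cX_{s-1,\delta}=\cX$. Our goal is to decide when the network can converge linearly on $\cX_{d,\delta}$.

\subsection{Prior Work}
The generalized coherence $\tilde\mu$ is the smallest number for which some $W\in\R^{m\times n}$ satisfies
\begin{equation}\label{eq:W}
(W^TS)_{ii}=1,\qquad |(W^TS)_{ij}|\le\tilde\mu\quad(i\ne j).
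\end{equation}
If $(2s-1)\tilde\mu<1$, then \cite[Thm.~2]{shi} provides parameters for which
\begin{equation}\label{eq:old}
\|X^k-\Xn\|_F\le s\beta e^{-ck}+C\sigma
\end{equation}
on $\cX(\beta,s,\sigma)$, with $e^{-c}=(2s-1)\tilde\mu$. By diagonal dominance, this hypothesis implies $2s\le\kappa$. It is usually far stronger. Indeed, $W^TS$ has trace $n$ and rank at most $m$, so $n^2\le m\,(n+n(n-1)\tilde\mu^2)$. Hence the hypothesis forces $s=O(\sqrt L)$ whenever $N\ge2L$.

\section{Algorithm Unrolling via Deep Neural Network}\label{sec:net}

\subsection{Unrolled Neural Network Structures}
LISTA-GSCP \cite{shi} is the recursion
\begin{equation}\label{eq:net}
X^{k+1}=\eta_{\theta^k}\big(X^k+(W^k)^T(Y-SX^k)\big),\qquad X^0=0,
\end{equation}
with parameters $W^k\in\R^{m\times n}$ and $\theta^k\ge0$ that do not depend on $Y$. In ALISTA-GS, all $W^k$ are multiples of one matrix. A layer with $W^k=0$ and $\theta^k=0$ is an \emph{identity layer}. The recursion is homogeneous: multiplying $Y$, the current estimate and the thresholds by a positive number multiplies the later iterates by that number.

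We begin with a necessary condition. It adapts the construction in \cite[Thm.~2]{davies} to well-separated directions.

\begin{theorem}[Necessary condition]\label{thm:nec}
Let $0\le d<s$, $0<\delta<1$ and $M\ge s-d$. Unless
\begin{equation}\label{eq:cond}
s+d+1\le\kappa,
\end{equation}
two distinct members of $\cX_{d,\delta}(\beta,s,0)$ have the same observation $Y$. In that case no sequence of estimators converges on this class.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

The requirement $M\ge s-d$ only says that the class has members with $s$ active rows. Under \eqref{eq:cond}, we define
\begin{equation}
\alpha=\min\{\|Sy\|:\ \|y\|=1,\ |\supp y|\le s+d+1\}\in(0,1],\qquad \Xi=\frac{n^{d+1}}{\alpha\delta}.
\end{equation}

\subsection{Inactive Rows as Working Memory}
Rows of the estimate that are zero can hold intermediate results at a very small scale. We use them to execute programs of the following kind.

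\begin{definition}
A \emph{program} of length $D\ge1$ maps $R\in\R^{m\times M}$ to the first row $\Phi(R)$ of $G^D$, where $G^0=0\in\R^{3\times M}$ and
\begin{equation}\label{eq:prog}
G^t=H_1^tG^{t-1}+H_2^t\,\eta_{\tau^t}(G^{t-1})+H_3^tR,\qquad t=1,\dots,D.
\end{equation}
The matrices $H_1^t,H_2^t\in\R^{3\times3}$ and $H_3^t\in\R^{3\times m}$ and the numbers $\tau^t>0$ are fixed. We call the rows of $G^t$ \emph{registers} and each step \eqref{eq:prog} an \emph{instruction}.
\end{definition}

Registers are a familiar device in the study of narrow networks \cite{kidger}. Here they must coexist with the estimate, and the network does not know which rows are free.

\begin{lemma}[Execution of a program]\label{lem:run}
Assume \eqref{eq:cond} and $\kappa\ge7$. Fix a program $\Phi$ of length $D$, an index $j$, a set $\cG\subseteq[n]\setminus\{j\}$ of six indices, and $h,\epsilon\in(0,1]$. For all sufficiently large $\Gamma>1$ and all sufficiently small $\zeta>0$, there is a sequence of $O(D)$ layers \eqref{eq:net}, called a \emph{run at scale $\zeta$}, with the following properties. Let $M,X,Y$ be arbitrary subject to $\|R\|_F\le2s$, where $R=Y-SX$, and let the run map $X$ to $X'$.
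\begin{itemize}
\item[(a)] We have $\|X_i'-X_i\|\le\Gamma\zeta$ for $i\ne j$, and $\|X_j'-X_j\|\le4nh/\alpha$.
\item[(b)] Call a row $i\ne j$ \emph{small} if $\|X_i\|\le\zeta$ and \emph{large} if $\|X_i\|\ge\Gamma\zeta$. If every row $i\ne j$ is small or large and $\|\Phi(R)\|\le2$, then
\[
\|X_j'-X_j-h\chi\Phi(R)\|\le h\epsilon,
\]
where $\chi=1$ if all rows in $\cG$ are small, and $\chi=0$ otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:run}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Our main result is that \eqref{eq:cond} is also sufficient.

\begin{theorem}[Convergence rate of LISTA-GSCP]\label{thm:main}
Let $0\le d<s$, $0<\delta\le1$, $\kappa\ge7$ and $n\ge s+6$. Suppose that $s+d+1\le\kappa$. Then there are an integer $P\ge1$ and constants $c,C,C_0>0$, depending only on $(S,s,d,\delta)$, with
\begin{equation}\label{eq:poly}
\max\{P,\ 1/c,\ C\}\le\Big(\frac{n^{d+1}}{\alpha\delta}\Big)^{O(1)}
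\end{equation}
for an absolute exponent, such that the following holds. For all $\beta>0$ and $\sigma\ge0$ there are parameters $\{W^k,\theta^k\}_{k=0}^\infty$ for which, for every $M$ and every $(\Xn,Z)\in\cX_{d,\delta}(\beta,s,\sigma)$:
\begin{itemize}
\item[(i)] If $k$ is a multiple of $P$, then $\supp X^k\subseteq\supp\Xn$ and
\[
\|X^k-\Xn\|_F\le\sqrt s\,\beta e^{-ck}+C\sigma.
\]
\item[(ii)] For every $k$, we have $\|X^k-\Xn\|_F\le C_0\beta e^{-ck}+C\sigma$.
\item[(iii)] Let $s\ge2$ and $K\ge0$. The $K$-layer network that keeps the first $P\lfloor K/P\rfloor$ layers and ends with identity layers has an output without false positives, and
\[
\|X^K-\Xn\|_F\le s\beta e^{-cK}+C\sigma.
\]
\end{itemize}
The weights take finitely many values, which depend only on $(S,s,d,\delta)$.
\end{theorem}

For $d=s-1$, the theorem covers the entire class of \cite{shi} under the condition $2s\le\kappa$. For $d=0$, it allows $s=\kappa-1$. This is about twice what any guarantee on the entire class can allow, for any algorithm. In the latter case $(n/(\alpha\delta))^{O(1)}\log(2s/\epsilon)$ layers give error at most $\epsilon\beta+C\sigma$, for any $\epsilon\in(0,1)$.

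\begin{remark}
The improvement in Theorem~\ref{thm:main} concerns the range of $s$. Where \eqref{eq:old} applies, its rate is better than that of our construction. The exponent in \eqref{eq:poly} is large and has not been optimized. Some weights are very large, and we claim no polynomial bound for them or for $C_0$, which controls the layers between consecutive multiples of $P$. Theorem~\ref{thm:alista} gives a smaller extension of the range with small explicit constants.
\end{remark}

The proof has three steps.
\begin{itemize}
\item[A.] \textbf{Aligned estimates and good parameters.} We find an invariant under which the estimation error keeps the rank structure of the channel, so that a program can decode it from the residual.
\item[B.] \textbf{Error bound for one row update.} We reduce the error in one row while preserving the invariant.
\item[C.] \textbf{Error bound for the whole signal class.} We cycle through the rows at geometrically decreasing scales.
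\end{itemize}

\subsection{Aligned Estimates and Good Parameters}
Put $\rho=\delta/(2\sqrt s)$. For $x\in\R^M$, let
\[
\cC(x)=\{tx+(1-t)z:\ 0\le t\le1,\ \|z\|\le\rho\|x\|\}
\]
be the convex hull of $x$ and a small ball around the origin. We call an estimate $X$ \emph{aligned} if $X_i\in\cC(\Xn_i)$ for all $i$. The zero matrix is aligned. If $X$ is aligned, then $X$ and its error $F=\Xn-X$ vanish outside $\cI$, and
\begin{equation}\label{eq:dir}
F_i\text{ is a multiple of some }\tilde u_i\text{ with }\|\tilde u_i-u_i\|\le\rho,\qquad i\in\cI.
\end{equation}
Alignment thus strengthens the no-false-positive property of \cite{chen,shi} by also controlling the direction of each error row. Shrinkage restores it after a small perturbation, however weak the row is.

\begin{lemma}[Shrinkage restores alignment]\label{lem:cone}
If $p\in\cC(x)$, $\theta>0$ and $\|e\|\le\rho\theta$, then $\eta_\theta(p+e)\in\cC(x)$.
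\end{lemma}
\begin{proof}
Let $r=\|p+e\|$. If $r\le\theta$, the output is $0\in\cC(x)$. Otherwise
\[
\eta_\theta(p+e)=(1-\theta/r)p+(\theta/r)z,\qquad z=(r-\theta)e/\theta.
\]
Since $r-\theta\le\|p\|\le\|x\|$, we have $\|z\|\le\rho\|x\|$. The claim follows by convexity.
\end{proof}

\begin{lemma}[Decoding an aligned error]\label{lem:dec}
Assume \eqref{eq:cond} and let $0<\epsilon\le1$. There are $\nu\in(0,1]$ and programs $\Phi_1,\dots,\Phi_n$, depending only on $(S,s,d,\delta,\epsilon)$, such that $1/\nu$ and the program lengths are at most $(\Xi/\epsilon)^{O(1)}$ and the following holds. Let $\Xn$ be as in Definition~\ref{def:class}, and let $F$ be the error of an aligned estimate, with $\|F\|_{2,\infty}\le1$. Then, for every $j$,
\[
\|R-SF\|_F\le\nu\quad\Longrightarrow\quad\|\Phi_j(R)-F_j\|\le\epsilon.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

We now define the parameters. Put
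\begin{equation}\label{eq:par1}
N_g=\binom{s+5}{6},\qquad \epsilon=\frac{\rho}{64nN_g},\qquad J=\Big\lceil\frac{128sn^2}{\alpha\rho}\Big\rceil.
\end{equation}
Take $\nu$ and $\Phi_j$ from Lemma~\ref{lem:dec}, and set
\begin{equation}\label{eq:par2}
\xi=\frac{\alpha\nu}{16nN_g},\qquad h=\frac{\xi}{J},\qquad \theta=\frac{\xi}{16n}.
\end{equation}
For each $j$, fix $s+5$ indices different from $j$. The \emph{update of row $j$} consists of $J$ runs of $\Phi_j$ for each six-element subset $\cG$ of these indices, followed by the layer $X\mapsto\eta_\theta(X)$. All runs use $h$, $\epsilon$ and one sufficiently large $\Gamma$. Run number $\omega\in[N_gJ]$ has scale
\[
\zeta_\omega=(2\Gamma)^{\omega-1}\zeta_1.
\]
We choose $\zeta_1$ so small that Lemma~\ref{lem:run} applies at all these scales and $\Gamma\sum_\omega\zeta_\omega\le\rho\theta$.

A \emph{sweep} updates the rows $1,\dots,n$ in turn. Let $P$ be its number of layers. By Lemmas~\ref{lem:run} and~\ref{lem:dec}, the numbers $P$, $1/\xi$ and $1/\nu$ are at most $\Xi^{O(1)}$.

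\subsection{Error Bound for One Row Update}
\begin{lemma}\label{lem:row}
Suppose that $X$ is aligned, $\|F\|_{2,\infty}\le1$ and $\|Z\|_F\le\nu/2$. After the update of row $j$, the estimate is aligned and its error $F^+$ satisfies
\begin{equation}\label{eq:row}
\|F_j^+\|\le(1-\xi/2)\|F_j\|+2\theta,\qquad \|F_i^+\|\le\|F_i\|+2\theta\quad(i\ne j).
\end{equation}
\end{lemma}
\begin{proof}
\emph{(1) Every run sees almost the same residual.} Let $R_\omega$ be the residual before run $\omega$. We show by induction that $\|R_\omega-SF\|_F\le\nu$. Since $\|SF\|_F\le s$, this bound gives $\|R_\omega\|_F\le2s$, so Lemma~\ref{lem:run} applies to run $\omega$. By part (a), the earlier runs have moved row $j$ by at most $4nhN_gJ/\alpha=\nu/4$, and every other row by at most $\rho\theta$. The columns of $S$ have unit norm, so
\[
\|R_\omega-SF\|_F\le\nu/2+\nu/4+n\rho\theta\le\nu.
\]
Lemma~\ref{lem:dec} now gives $\|\Phi_j(R_\omega)-F_j\|\le\epsilon$, and hence $\|\Phi_j(R_\omega)\|\le2$.

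\emph{(2) At most $s$ runs are irregular.} Call a run regular if, at its start, every row $i\ne j$ is small or large for its scale. If such a row has norm at most $\Gamma\zeta_\omega$ before run $\omega$, it has norm at most $2\Gamma\zeta_\omega=\zeta_{\omega+1}$ afterwards. By induction it is small for all later runs. Thus the inactive rows other than $j$ are always small, and each active row spoils at most one run.

\emph{(3) The regular runs make progress.} Let $\tau$ be $h$ times the number of regular runs with $\chi=1$. Then $0\le\tau\le\xi N_g\le1$. If $j\in\cI$, at most $s-1$ of the chosen $s+5$ indices are active. Some $\cG$ is then disjoint from $\cI$, so $\tau\ge h(J-s)\ge\xi/2$. By Lemma~\ref{lem:run} and \eqref{eq:par1}--\eqref{eq:par2}, the total change of row $j$ differs from $\tau F_j$ by at most
\[
2h\epsilon N_gJ+\frac{4snh}{\alpha}\le\frac{\rho\theta}{2}+\frac{\rho\theta}{2}.
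\]

\emph{(4) The last layer restores alignment.} Let $\bar X$ be $X$ with row $j$ replaced by $X_j+\tau F_j$. It is aligned by convexity. The input of the last layer is within $\rho\theta$ of $\bar X$ in every row. By Lemma~\ref{lem:cone} the output is aligned, and it is within $2\theta$ of $\bar X$ in every row. This proves \eqref{eq:row}, because $F_j=0$ when $j\notin\cI$.
\end{proof}

\subsection{Error Bound for the Whole Signal Class}
Suppose that a sweep starts from an aligned estimate with $\|F\|_{2,\infty}\le1/2$ and $\|Z\|_F\le\nu/2$. Between row updates, the row errors stay below $1/2+2n\theta\le1$, so Lemma~\ref{lem:row} applies to each update. The sweep therefore ends with an aligned estimate whose row errors are at most
\begin{equation}\label{eq:sweep}
\tfrac12(1-\xi/2)+2n\theta=\tfrac12(1-\xi/4).
\end{equation}

Let $\beta_r=\beta(1-\xi/4)^r$ for $r\ge0$. If $\sigma\le\nu\beta_r$, let the layers $rP,\dots,(r+1)P-1$ form a sweep with all thresholds multiplied by $2\beta_r$. Otherwise let them be identity layers. By homogeneity, \eqref{eq:sweep} and induction, $X^{rP}$ is aligned and
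\[
\|X^{rP}-\Xn\|_{2,\infty}\le\max\{\beta_r,\ \sigma/\nu\}.
\]
The error has at most $s$ nonzero rows. Hence (i) and \eqref{eq:poly} hold with
\[
c=\frac{\xi}{4P},\qquad C=\frac{\sqrt s}{\nu}.
\]
Part (iii) follows because $e^{cP}\le\sqrt2\le\sqrt s$.

For (ii), note that every layer satisfies
\[
\|X^{k+1}-\Xn\|_F\le\|I-(W^k)^TS\|\,\|X^k-\Xn\|_F+\|W^k\|\sigma+\sqrt n\,\theta^k.
\]
In sweep number $r$, the initial error, $\sigma$ and the thresholds are bounded by fixed multiples of $\beta_r$, and the $P$ weights do not depend on $r$. All errors within the sweep are therefore bounded by a fixed multiple of $\beta_r\le\sqrt2\,\beta e^{-ck}$. On identity layers the error is at most $C\sigma$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Convergence Rate of ALISTA-GS}
The antennas also help when the weight matrix is shared by all layers and the step size is one.

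\begin{theorem}[Convergence rate of ALISTA-GS]\label{thm:alista}
Let $W^k=W$ satisfy \eqref{eq:W}, and let $w_{\max}$ be the largest column norm of $W$. Let $\Omega>0$ and suppose that $q=\tilde\mu(s+\Omega)<1$. Define
\[
e_0=\Omega\beta,\qquad \theta^k=\tilde\mu e_k+w_{\max}\sigma,\qquad e_{k+1}=(s+\Omega)\theta^k.
\]
Then, for every $(\Xn,Z)\in\cX(\beta,s,\sigma)$ with $\|U\|_{2\to1}\le\Omega$ and every $k$, we have $\supp X^k\subseteq\supp\Xn$ and
\[
\|X^k-\Xn\|_F\le\Omega\beta q^k+\frac{(s+\Omega)w_{\max}}{1-q}\,\sigma.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alista}.
\end{proof}

\begin{remark}
We always have $\|U\|_{2\to1}\le s$, and orthonormal directions give $\|U\|_{2\to1}\le\sqrt s$. Whenever $\Omega<s-1$, the range, the rate and the prefactor all improve on \eqref{eq:old}. For orthonormal directions, exactness of the mixed-norm minimizer in a comparable range follows from \cite[Cor.~3.3 and Prop.~5.1]{eldar}. Theorem~\ref{thm:alista} gives a rate for the unrolled iteration from its first layer.

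The resulting range $s\le(1-o(1))/\tilde\mu$ is asymptotically optimal among coherence conditions. Take as preambles the $L+1$ vertices of a regular simplex in $\R^L$. Then $\kappa=L$ and $\tilde\mu\le1/L$, with equality by diagonal dominance. Theorem~\ref{thm:nec} rules out recovery at $s=1/\tilde\mu$, even for almost orthonormal directions.
\end{remark}

\section{Results for Random Channels and Preambles}\label{sec:random}

We evaluate the hypotheses for the Rayleigh channels and Gaussian preambles simulated in \cite{shi}. Let $K_a\ge1$ devices be active, so that $s=2K_a$.

\subsection{Rayleigh Fading}
Under independent Rayleigh fading with arbitrary path losses, the $s$ directions are independent and uniform on the unit sphere of $\R^M$. We may generate them by normalizing the rows of a standard Gaussian $s\times M$ matrix. For $M\ge s$, its singular values lie within $\sqrt s+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ \cite{davidson}. Let $M\ge4s$ and $t=\sqrt M/4$. The singular values, and hence the row norms, then lie in $[\sqrt M/4,7\sqrt M/4]$. Thus the directions satisfy Definition~\ref{def:class} with $d=0$ and $\delta=1/7$, with probability at least $1-2e^{-M/32}$.

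For any $M$ and any unit $v$, we have $\mathbb E|\langle u_i,v\rangle|\le1/\sqrt M$. With independent signs $\varepsilon_i$, symmetrization and the contraction principle \cite{ledoux} give
\[
\mathbb E\|U\|_{2\to1}\le\frac{s}{\sqrt M}+2\,\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|\le\frac{s}{\sqrt M}+2\sqrt s.
\]
Changing one direction changes $\|U\|_{2\to1}$ by at most one. By McDiarmid's inequality, with probability at least $1-e^{-2t^2}$ the channel is covered by Theorem~\ref{thm:alista} with
\[
q=\tilde\mu\big(s+s/\sqrt M+(2+t)\sqrt s\big),
\]
provided that $q<1$. The leading coefficient of $\tilde\mu s$ falls from $2$ at $M=1$ to $1$ as $M$ grows.

\subsection{Gaussian Matrix as Preamble Signature}
\begin{proposition}\label{prop:gauss}
Let the preambles be independent normalized complex Gaussian vectors, with $L\ge4$ and $N\ge L+2$. Almost surely, the hypotheses of Theorem~\ref{thm:main} hold with $d=0$ and $s=2K_a$ for every $K_a\le L-1$. If $K_a\le(1-\epsilon)L$ with $0<\epsilon<1$, then $\alpha\ge n^{-1-12/\epsilon}/4$ with probability at least $1-n^{-m}$. In that case $\max\{P,1/c,C\}\le(N/\delta)^{O(1/\epsilon)}$.
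\end{proposition}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}
The range $K_a\le L-1$ is the largest compatible with \eqref{eq:cond}, since $\kappa\le2L$.

\section{Conclusions}\label{sec:concl}
For $\kappa\ge7$ and $n\ge s+6$, LISTA-GSCP can converge linearly on a class of channels with given rank defect exactly when that class is identifiable. The key is that row-wise shrinkage keeps the estimation error aligned with the channel, so the residual carries the multi-antenna gain at every scale. ALISTA-GS obtains part of this gain with its original weight matrix. It remains open whether the full range can be reached with moderate weights, and whether training finds such parameters.

\appendices

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}
If \eqref{eq:cond} fails, there is $y\ne0$ with $Sy=0$ and $|\supp y|\le\kappa+1\le s+d+1$. Partition $\supp y$ into $\cJ_0,\cJ_1,\cJ_2$ with $|\cJ_0|\le s-d-1$ and $|\cJ_1|,|\cJ_2|\le d+1$. Since $M\ge s-d$, there are orthonormal vectors $z$ and $z_i$, $i\in\cJ_0$, in $\R^M$.

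Let $X'$ have rows $\beta z_i/2$ on $\cJ_0$, rows $-ty_iz$ on $\cJ_2$, and zero rows elsewhere. Let $X=X'+tyz^T$. Then $SX=SX'$. For small $t>0$, the two matrices are distinct and their row norms are at most $\beta$. Their supports are $\cJ_0\cup\cJ_1$ and $\cJ_0\cup\cJ_2$, each of size at most $s$.

For $X$, let $\cB$ consist of $\cJ_0$ and one element of $\cJ_1$, if there is one. For $X'$, use $\cJ_2$ instead. At most $d$ active rows are omitted, and the directions in $\cB$ tend to an orthonormal family as $t\to0$. Since $\delta<1$, both matrices satisfy Definition~\ref{def:class} for small $t$. \hfill$\square$

\section{Proof of Lemma \ref{lem:run}}\label{app:run}

\emph{(1) A two-layer read.} Let $\cQ\subset[n]$. Let $V\in\R^{n\times m}$ have nonzero rows only in $\cQ$, and suppose that the columns of $Q=VS$ indexed by $\cQ$ vanish. Then $QV=0$. Starting from any $X$ with residual $R$, apply a layer with $W^T=-V$ and threshold $\theta$, and then a layer with $W^T=V$ and threshold $0$.

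Write $E=\Pi_\theta(X-VR)$. The first layer outputs $X-VR-E$. The second adds $V(R+SVR+SE)=VR+QE$. Outside $\cQ$, the rows of $E$ equal those of $\Pi_\theta(X)$, so $QE=Q\Pi_\theta(X)$. The net effect is
\begin{equation}\label{eq:read}
X_i\mapsto\eta_\theta(X_i)\quad(i\notin\cQ),\qquad
X_i\mapsto X_i+(Q\Pi_\theta(X))_i-E_i\quad(i\in\cQ),
\end{equation}
where $\|E_i\|\le\theta$. We call this a \emph{read into $\cQ$} with matrix $Q$ and threshold $\theta$. It resembles the additive coupling layers of \cite{dinh}. Since $\kappa\ge7$, a vector in the row space of $S$ can take any prescribed values on $\cG\cup\{j\}$.

\emph{(2) Construction of the run.} Split $\cG$ into two ordered triples, and let $\cG_t$ be the first for even $t$ and the second for odd $t$. The registers $G^t$ will be stored in the rows $\cG_t$. Append six instructions that move the output successively to registers $1,1,2,2,3,3$, each time clearing the other two. The output then passes through all six rows of $\cG$ and ends in some row $i^*$. From now on, $D$ is the length of this extended program.

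A \emph{masked} version of the program resets some registers to zero after each instruction. Choose $b>1$ so that all registers of all masked versions have norm at most $b-1$ when $\|R\|_F\le2s$. Let $\lambda>1$ be large, and let
\[
\Gamma\ge\lambda^{D+1},\qquad 0<\zeta\le\lambda^{-D-1}.
\]
The run starts with the layer $X\mapsto\eta_\zeta(X)$. Instruction $t$ is executed by three reads into $\cG_t$, with thresholds and matrices
\[
(\theta_1,\theta_2,\theta_3)=\zeta\lambda^{t-1}(\tau^t,b,b),\qquad \lambda Q_1,\ \lambda Q_2,\ \lambda Q_3.
\]
Here $Q_1,Q_2$ are fixed matrices of the form allowed in (1), whose $j$-th columns also vanish. Their blocks in rows $\cG_t$ and columns $\cG_{t-1}$ are $H_1^t$ and $H_1^t+H_2^t$. We put $Q_3=-(\tau^t/b)Q_1-Q_2$, so that
\begin{equation}\label{eq:cancel}
\theta_1Q_1+\theta_2Q_2+\theta_3Q_3=0.
\end{equation}
A seventh layer, with threshold zero, adds $\zeta\lambda^tH_3^t$ times the current residual to the rows $\cG_t$.

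Finally, choose $w$ with $w^TS[:,i^*]=1$, $w^TS[:,j]=0$ and $\|w\|\le1/\alpha$. This is possible because these two columns have smallest singular value at least $\alpha$. The run ends with two reads into $\{j\}$, both with threshold $3\zeta\lambda^D$. The $j$-th rows of their matrices are $+hw^TS/(\zeta\lambda^D)$ and $-hw^TS/(\zeta\lambda^D)$, in this order. The run has $7D+5$ layers.

In the rest of this appendix, implied constants may depend on $S,s,\Phi,j,\cG$, but not on $\lambda,\Gamma,\zeta,M,X,Y$. We examine the estimate only between reads.

\emph{(3) Proof of (a).} By \eqref{eq:read}, instruction $t$ moves each row by $O(\zeta\lambda^t)$ as long as the residual has Frobenius norm at most $2s+1$. By induction, for large $\lambda$, each row moves by $O(\zeta\lambda^D)$ in total before the last two reads, and the residual stays within $O(\zeta\lambda^D)=O(1/\lambda)$ of $R$. The last two reads move a row $i\ne j$ by at most $6\zeta\lambda^D$. Its total movement is therefore at most $\Gamma\zeta/2$ for large $\lambda$.

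For every $x$ we have $\|\Pi_\theta(x)-\Pi_\theta(\eta_\theta(x))\|\le\theta$, since both vectors are nonnegative multiples of $x$ of norm at most $\theta$. So in the last two reads together, each row contributes at most $3h/\alpha$ to row $j$. Thus $\|X_j'-X_j\|\le3nh/\alpha+O(1/\lambda)\le4nh/\alpha$ for large $\lambda$.

\emph{(4) Proof of (b).} The labels small and large refer to the start of the run. By (3), a large row keeps norm at least $\Gamma\zeta/2$. For large $\lambda$, this exceeds the sum of any three thresholds. Shrinkage preserves directions. Hence a large row outside $\cG_t$, with current direction $u$, is read in instruction $t$ as $\theta_1u$, $\theta_2u$ and $\theta_3u$. By \eqref{eq:cancel}, its contribution is exactly zero. Rows in $\cG_t\cup\{j\}$ are not read. Large rows likewise cancel in the last two reads.

The first layer sets all small rows to zero. Let $\hat G^t$ consist of the rows $\cG_t$ after instruction $t$, divided by $\zeta\lambda^t$, with the large rows replaced by zero. Let $G^t$ be the registers of the masked program, with input $R$, that resets the registers stored in large rows. We claim that $\hat G^t=G^t+O(1/\lambda)$, and that all small rows outside $\cG_t$ are zero after instruction $t$.

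This holds for $t=0$. If it holds for $t-1$, the rows of $\hat G^{t-1}$ have norm at most $b$ for large $\lambda$. In units of $\zeta\lambda^{t-1}$, the three reads of the small rows of $\cG_{t-1}$ therefore give $\Pi_{\tau^t}(\hat G^{t-1})$, $\eta_{\tau^t}(\hat G^{t-1})$ and $0$, and they leave these rows at zero. In units of $\zeta\lambda^t$, the small rows of $\cG_t$ receive the corresponding rows of
\[
H_1^t\,\Pi_{\tau^t}(\hat G^{t-1})+(H_1^t+H_2^t)\,\eta_{\tau^t}(\hat G^{t-1})+H_3^tR+O(1/\lambda).
\]
The error term accounts for the vectors $E_i$ in \eqref{eq:read} and for the drift of the residual. The main term is \eqref{eq:prog} applied to $\hat G^{t-1}$. Since $\eta_{\tau^t}$ is nonexpansive, the claim follows.

By the six appended instructions, the register of $G^D$ stored in row $i^*$ equals $\chi\Phi(R)$, and the other two vanish. All small rows thus have norm at most $3\zeta\lambda^D$ for large $\lambda$. They are read in full by the first of the last two reads and contribute nothing to the second. Hence $X_j'-X_j=h\chi\Phi(R)+O(1/\lambda)$. Fixing $\lambda$ large enough proves (b). \hfill$\square$

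\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}
Combining the columns of an MMV problem into one vector is an idea of \cite{mishali}, and enumerating sets whose size is governed by the rank defect appears in \cite[Sec.~IV-C]{davies}. We use combiners that leave only $d+1$ nonzero entries and isolate them by relaxed Kaczmarz sweeps \cite{kaczmarz}. Throughout, $\|R\|_F\le2s$. The three registers are called $f$, $v$ and $g$. Put
\[
\gamma=\frac{\delta}{4s},\qquad N_d=\binom{n}{d+1},\qquad \epsilon_1=\frac{\epsilon\gamma^2}{16N_d^2},\qquad
p=\Big\lceil\Big(\frac{16s}{\alpha\epsilon_1}\Big)^2\Big\rceil,\qquad \nu=\frac{\gamma}{\sqrt p}.
\]

\emph{(1) Sparsifying combiners.} We claim that for every unit $z\in\R^M$ there are a unit $y\in\R^M$ and a set $\cT\subseteq[n]$ of size $d+1$ with
\begin{equation}\label{eq:comb}
\supp(Fy)\subseteq\cT,\qquad \langle z,y\rangle\ge\gamma.
\end{equation}
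By \eqref{eq:dir}, $\|\sum_{i\in\cB}t_i\tilde u_i\|\ge(\delta-\rho\sqrt s)\|t\|=\delta\|t\|/2$. So the dual basis $(y_i)_{i\in\cB}$ of $(\tilde u_i)_{i\in\cB}$, taken in their span, satisfies $\|y_i\|\le2/\delta$. Write
\[
z=y_0+\sum_{i\in\cB}\langle z,\tilde u_i\rangle y_i,
\]
where $y_0$ is orthogonal to that span. Each summand is orthogonal to all but at most $d+1$ rows of $F$. The norms of the summands add up to at most $1+3s/\delta\le1/\gamma$, and their inner products with $z$ add up to $1$. Some nonzero summand, once normalized, therefore satisfies \eqref{eq:comb}.

\emph{(2) A filter for each $\cT$.} Fix $\cT$ of size $d+1$. Let $F^{\cT}$ be the least-squares fit of $R$ by the columns in $\cT$, padded with zero rows. Put $A=(R-SF^{\cT})/(4s)$, with rows $a_1,\dots,a_m$. Both $F^{\cT}$ and $A$ are obtained by multiplying $R$ on the left by fixed matrices. Moreover, $\|F^{\cT}\|_F\le2s/\alpha$ and $\|A\|_F\le1/2$. Define the $M\times M$ matrices
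\[
B=(I-a_ma_m^T)\cdots(I-a_1a_1^T),\qquad \Delta=I-B^TB,\qquad \Psi_{\cT}=(B^TB)^p.
\]
Then $0\preceq\Delta\preceq I$ and $0\preceq\Psi_{\cT}\preceq I$.

Given $z_0$, put $t_l=\langle a_l,z_{l-1}\rangle$ and $z_l=z_{l-1}-t_la_l$. Then
\[
z_0^T\Delta z_0=\sum_l(2-\|a_l\|^2)t_l^2,\qquad (Az_0)_l=t_l+\sum_{i<l}\langle a_l,a_i\rangle t_i.
\]
Since $\|AA^T\|_F\le1/4$, the second identity gives $\frac34\|t\|\le\|Az_0\|\le\frac54\|t\|$. The first then yields
\[
A^TA\preceq\Delta\preceq4A^TA.
\]
On $[0,1]$ we have $x(1-x)^{2p}\le1/p$ and $(1-(1-x)^p)^2\le px$. Consequently,
\begin{equation}\label{eq:filter}
\|A\Psi_{\cT}\|\le1/\sqrt p,\qquad \|(I-\Psi_{\cT})y\|\le2\sqrt p\,\|Ay\|\quad\text{for all }y.
\end{equation}

The matrix $F-F^{\cT}$ has at most $s+d+1$ nonzero rows, and $S(F-F^{\cT})=4sA-(R-SF)$. So for \emph{every} $\cT$,
\begin{equation}\label{eq:valid}
\|\Psi_{\cT}(F_j^{\cT}-F_j)\|\le\|(F-F^{\cT})\Psi_{\cT}\|\le\frac{4s/\sqrt p+\nu}{\alpha}\le\frac{\epsilon_1}{2}.
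\end{equation}
For $y$ and $\cT$ as in \eqref{eq:comb}, the vector $SFy$ lies in the span of the columns in $\cT$, so $\|Ay\|\le\nu/(4s)$. By \eqref{eq:filter}, $\|(I-\Psi_{\cT})y\|\le\gamma/2$, and hence $\langle\Psi_{\cT}z,y\rangle\ge\gamma/2$. Thus
\begin{equation}\label{eq:cover}
\max_{\cT}\|\Psi_{\cT}z\|\ge\frac{\gamma}{2}\|z\|\qquad\text{for all }z.
\end{equation}

\emph{(3) The decoder.} Start from $f=0$. In one \emph{pass}, go through all $N_d$ sets $\cT$ and perform
\begin{equation}\label{eq:upd}
f\leftarrow f+\Psi_{\cT}(F_j^{\cT}-f),
\end{equation}
allowing a computational error of $\epsilon_1/2$ in each update. By \eqref{eq:valid}, an update maps $f-F_j$ to $(I-\Psi_{\cT})(f-F_j)$, up to an error of norm at most $\epsilon_1$.

Number the filters $\Psi_1,\dots,\Psi_{N_d}$, and let $z_l=(I-\Psi_l)z_{l-1}$ and $t_l=\|\Psi_lz_{l-1}\|$. Since $0\preceq\Psi_l\preceq I$,
\[
\|z_{l-1}\|^2-\|z_l\|^2\ge t_l^2,\qquad \|\Psi_lz_0\|\le\sum_{i\le l}t_i\le\Big(N_d\sum_it_i^2\Big)^{1/2}.
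\]
With \eqref{eq:cover}, this gives $\|z_{N_d}\|^2\le(1-\gamma^2/(4N_d))\|z_0\|^2$. After $r$ passes, therefore,
\[
\|f-F_j\|\le\Big(1-\frac{\gamma^2}{8N_d}\Big)^r+\frac{8N_d^2\epsilon_1}{\gamma^2}
=\Big(1-\frac{\gamma^2}{8N_d}\Big)^r+\frac{\epsilon}{2}.
\]
This is at most $\epsilon$ for $r=\lceil8N_d\gamma^{-2}\log(2/\epsilon)\rceil$. Within a pass the error grows by at most $N_d\epsilon_1$, so $\|f-F_j\|\le2$ and $\|f\|\le3$ at all times.

To perform \eqref{eq:upd}, set $v\leftarrow F_j^{\cT}-f$, apply to $v$ the $2mp$ factors $I-a_la_l^T$ of $\Psi_{\cT}$, and add $v$ to $f$. The factors are nonexpansive, so it suffices to apply each with error at most $\epsilon_2=\epsilon_1/(4mp)$. Then $\|v\|\le\bar v:=6s/\alpha$ throughout.

\emph{(4) Applying one factor.} Let $a$ be a row of $A$, so that $\|a\|\le1/2$. Fix an even integer $b$ and a number $\Lambda\ge2b\bar v$. For $l=1,\dots,b/2$, put $\bar a_l=\Pi_1(a\sqrt{b/l})$ and perform the two updates
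\begin{equation}\label{eq:gate}
v\leftarrow v-\frac{1}{b-l+1}\,\eta_\Lambda(v\pm\Lambda\bar a_l),
\end{equation}
one for each sign. Each update takes three instructions: $g\leftarrow a\sqrt{b/l}$, then $g\leftarrow v\pm\Lambda(g-\eta_1(g))$, and then $v\leftarrow v-\eta_\Lambda(g)/(b-l+1)$.

An update replaces $v$ by a convex combination of $v$ and its projection onto a ball containing the origin. It does not increase $\|v\|$, and it moves $v$ by at most $2\bar v/b$. Let $l_0=\lfloor b\|a\|^2\rfloor\le b/4$. There are three cases.
\begin{itemize}
\item If $l\le l_0$, then $\bar a_l=\hat a:=a/\|a\|$. The vector $v\pm\Lambda\hat a$ has norm $\Lambda\pm\langle v,\hat a\rangle+O(\bar v^2/\Lambda)$ and direction $\pm\hat a+O(\bar v/\Lambda)$. Hence
\[
\eta_\Lambda(v\pm\Lambda\hat a)=\pm\max\{\pm\langle v,\hat a\rangle,0\}\,\hat a+O(\bar v^2/\Lambda),
\]
with absolute implied constants. Up to this error, the two updates multiply the component of $v$ along $\hat a$ by $(b-l)/(b-l+1)$ and fix the orthogonal component.
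\item If $l=l_0+1$, the two updates move $v$ by at most $4\bar v/b$.
\item If $l\ge l_0+2$, then $\|\bar a_l\|^2\le1-1/l$, so $\|\bar a_l\|\le1-1/(2b)$. Hence $\|v\pm\Lambda\bar a_l\|\le\Lambda$, and $v$ does not change.
\end{itemize}
The factors in the first case multiply to $1-l_0/b$, which is within $1/b$ of $1-\|a\|^2$. The result therefore differs from $(I-aa^T)v$ by at most $5\bar v/b+O(b\bar v^2/\Lambda)$. This is at most $\epsilon_2$ if $b=2\lceil5\bar v/\epsilon_2\rceil$ and $\Lambda$ is large enough.

The whole program has $O(rN_dmpb)\le(\Xi/\epsilon)^{O(1)}$ instructions, and none of its coefficients depends on $M$. \hfill$\square$

\section{Proof of Theorem \ref{thm:alista}}\label{app:alista}
Let $F^k=\Xn-X^k$. We show by induction that $\supp X^k\subseteq\cI$ and $\|F^k\|_{2\to1}\le e_k$. For $k=0$, we have $\|\Xn\|_{2\to1}\le\beta\|U\|_{2\to1}\le e_0$.

In layer $k$, row $i$ of the argument of the shrinkage is $\Xn_i+p_i$, where
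\[
p_i=\sum_{l\ne i}(W^TS)_{il}F_l^k+(W^TZ)_i.
\]
For every unit $v$, \eqref{eq:W} gives $|\langle p_i,v\rangle|\le\tilde\mu e_k+w_{\max}\sigma=\theta^k$. Thus $\|p_i\|\le\theta^k$, and the rows outside $\cI$ remain zero.

For $i\in\cI$, write $\Pi_{\theta^k}(\Xn_i+p_i)=t_i(\Xn_i+p_i)$ with $0\le t_i\le1$. Then
\[
F_i^{k+1}=t_i\|\Xn_i\|u_i-(1-t_i)p_i,\qquad t_i\|\Xn_i\|\le\theta^k+t_i\|p_i\|\le(1+t_i)\theta^k.
\]
For every unit $v$, it follows that
\[
|\langle F_i^{k+1},v\rangle|\le(1+t_i)\theta^k|\langle u_i,v\rangle|+(1-t_i)\theta^k\le\theta^k\big(1+|\langle u_i,v\rangle|\big).
\]
Summing over $\cI$ gives $\|F^{k+1}\|_{2\to1}\le(s+\Omega)\theta^k=e_{k+1}$.

Finally, $\|F\|_{2\to1}^2$ is the maximum of $\|\sum_i\varepsilon_iF_i\|^2$ over all signs $\varepsilon_i$, and $\|F\|_F^2$ is its average. So $\|F^k\|_F\le e_k$. The theorem follows from $e_{k+1}=qe_k+(s+\Omega)w_{\max}\sigma$. \hfill$\square$

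\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}
Identify $\R^m$ with $\mathbb C^L$. The two columns of device $l$ are its preamble $\phi_l$ and $\mathrm i\phi_l$. Let $\alpha\ge0$ be the least singular value among all sets of $s+1$ columns, and let $0<a\le1/n$.

If $\alpha\le a$, some unit $y$, supported in a set $\cJ$ of size $s+1$, has $\|Sy\|\le a$. Write $Sy=\sum_lz_l\phi_l$ with $z_l\in\mathbb C$ and $\sum_l|z_l|^2=1$. Some device $l$ has $|z_l|\ge1/\sqrt n$. Then $(z_l/|z_l|)\phi_l$ is within $r=a\sqrt n$ of the real span of the columns in $\cJ$ that belong to other devices. For fixed $\cJ$ and $l$, this span has dimension at most $s$ and is independent of $\phi_l$. Rounding the phase to a grid of $\lceil\pi/r\rceil\le5/r$ points increases the distance to at most $2r$.

The projection of a uniform unit vector in $\R^m$ onto a fixed $k$-dimensional subspace has norm at most $x$ with probability at most $(2x\sqrt m)^k$, by \cite[Lemma~2.2]{dasgupta}. A union bound over $\cJ$, $l$ and the grid gives
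\[
\Pr(\alpha\le a)\le n^{s+2}\,\frac{5}{r}\,(4na)^{m-s}\le20\,n^{s+3}(4na)^{m-s-1}.
\]
Since $m-s\ge2$, letting $a\to0$ shows that $\alpha>0$ almost surely. Taking $s=m-2$ gives $\kappa\ge2L-1\ge7$. Also $n\ge s+6$, because $N\ge L+2$.

If $s\le(1-\epsilon)m$, then $m-s-1\ge\epsilon m/2$. For $a=n^{-1-12/\epsilon}/4$, the probability is at most $20n^{s+3-6m}\le n^{-m}$. The last assertion follows from \eqref{eq:poly}. \hfill$\square$

\end{document}
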